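# The price of not assuming a common odds ratio in case-control studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Finely stratified case-control data are usually analyzed as if all strata shared one odds ratio. The geometric odds ratio needs no such assumption, but existing inference for it requires large strata. We ask how short a confidence interval can be when it must be valid under arbitrary heterogeneity and the heterogeneity happens to be small. With $n$ cases, $n$ controls and $K$ strata, we determine the optimal expected length up to constants for every $n$, $K$ and level of heterogeneity. A single interval attains it at all levels. When the odds ratio is in fact constant, root-$n$ length is attainable if and only if $K=O(n^{4/7})$, and vanishing length if and only if $K=o(n^{7/6})$. We show that a form of collapsibility is exactly what allows a continuous summary measure to be learned once $K$ reaches order $n\log n$. We also find the optimal exponent for every number of controls. Additional controls shorten the interval by a polynomial factor.

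## 1 Introduction

Adjusting a case-control study for many discrete confounders produces many small $2\times2$ tables. The standard analysis assumes a common odds ratio and uses the estimator of Mantel and Haenszel (1959), which remains root-$n$ consistent when the tables are sparse (Breslow, 1981; Robins et al., 1986). The assumption is usually checked by a homogeneity test (Breslow and Day, 1980).

Coston and Kennedy (2022) propose a target that does not need the assumption: the geometric mean of the conditional odds ratios. Jun and Lee (2020) study the same aggregate. Coston and Kennedy show that it is collapsible, identify it up to the outcome rate, and give efficient intervals. Their remainder contains a squared regression error, which black-box methods cannot avoid (Jin and Syrgkanis, 2025). With $K$ unstructured strata, their rate conditions amount to $K=o(\sqrt n)$.

For the average treatment effect, the two extreme models are understood. The minimax error is $n^{-1/2}+K/(n\log n)$ under arbitrary heterogeneity, and $n^{-1/2}+\sqrt K/n$ when the effect is known to be constant (Zeng et al., 2024; Tan and Syrgkanis, 2026). An analyst is rarely in either position. Effects may well be nearly constant, but this is not known, and the reported interval should cover in any case.

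We determine what can be achieved in this situation. Section 3 gives the optimal length and its dependence on the number of controls. Section 4 characterizes the summary measures that can benefit from a common odds ratio. Sections 5 and 6 construct the intervals. Lower bounds are proved in the Appendix.

The closest earlier work is the conditional independence test of Canonne et al. (2018). We borrow their degree-four statistic, and their device of matching three moments in rare strata while common strata supply noise. For a constant odds ratio and a balanced design, our two nonparametric rates are two of the three terms in their testing rate. Their third term, $K^{1/4}/\sqrt n$, does not appear, which is why root-$n$ intervals are possible. Nonzero heterogeneity makes the problem resemble tolerant testing (Canonne et al., 2022). There we use polynomial approximation and moment matching (Lepski et al., 1999; Jiao et al., 2015; Wu and Yang, 2016). Our optimality criterion follows Low (1997) and Cai and Low (2004). The idea of estimating an error bound from the data appears in Robins and van der Vaart (2006) and, for causal effects, in Liu et al. (2020).

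## 2 Problem setting

Let $X\in\{1,\dots,K\}$ be a stratum, $A$ a binary exposure and $Y$ a binary outcome, with population law $P$. We observe $n$ independent draws of $(X,A)$ from $P(\cdot\mid Y=1)$ and $N\ge n$ from $P(\cdot\mid Y=0)$. Write $R=N/n$. The data do not identify $\rho=P(Y=1)$, so we index the target by a fixed $\rho\in(0,1)$.

Let $Q$ be the law with the same case and control distributions and $Q(Y=1)=1/2$. Stratum $k$ has weight $w_k=Q(X=k)\ge0$ and table $u_k$, with entries $u_{k,ay}=Q(A=a,Y=y\mid X=k)$. For a table $u$ with margins $u_{\cdot y}=u_{0y}+u_{1y}$, set
$$\theta(u)=\log\frac{u_{11}u_{00}}{u_{10}u_{01}},\qquad \ell(u)=2\rho\,u_{\cdot1}+2(1-\rho)\,u_{\cdot0}.$$
Then $\theta_k=\theta(u_k)$ is the conditional log odds ratio, and $P(X=k)=w_k\ell(u_k)$.

**Definition 2.1 (Geometric odds ratio).** The geometric odds ratio is $\gamma(\rho)=e^{\psi}$, where
$$\psi=\sum_k w_k\,\ell(u_k)\,\theta_k .$$

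It has a causal meaning under consistency and ignorability. Our only statistical assumption corresponds to the overlap and outcome variance conditions of Coston and Kennedy.

**Assumption 2.1 (Overlap).** For a known $\epsilon\in(0,1/4)$, every entry of every $u_k$ is at least $\epsilon$.

It follows that $|\theta_k|\le B:=2\log(1/\epsilon)$. Let $\mathcal P_K$ be the resulting model. The weights $w_k$ are unrestricted.

**Definition 2.2 (Heterogeneity).** For $\sigma\in[0,B]$, the class $\mathcal P_K(\sigma)$ consists of the laws in $\mathcal P_K$ with $\operatorname{var}_Q(\theta_X)\le\sigma^2$.

**Definition 2.3 (Optimal honest length).** Fix $\alpha\in(0,1/2)$. A possibly randomized interval $I$ is *honest* if it contains $\psi$ with probability at least $1-\alpha$ under every law in $\mathcal P_K$. The optimal honest length is
$$\mathcal L(n,N,K,\sigma)=\inf_{I\text{ honest}}\ \sup_{\mathcal P_K(\sigma)}\mathbb E|I| .$$

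Coverage is thus required on the whole model, while length is measured on the submodel.

**Miscellaneous notation.** Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(\epsilon,\alpha,\rho)$ unless stated otherwise. We write
$$\kappa=\min(K,n),\qquad \zeta=\frac{\sqrt{\min(K,N)}}{n}.$$

## 3 Optimal length

### 3.1 Balanced designs

**Theorem 3.1.** For all $n,K\ge1$ and $\sigma\in[0,B]$, with $N=n$,
$$\mathcal L\asymp\frac1{\sqrt n}+\min\left\{1,\ \frac{K}{n\log(eK)},\ \Big(\frac Kn\Big)^{3/4}\Big(\zeta+\frac{\sigma^2}{\log^3(e+\sigma^2/\zeta)}\Big)^{1/4}\right\}.$$
One honest interval, which does not depend on $\sigma$, attains this order for every $\sigma$.

When the odds ratio is constant, the theorem reads as follows.

| Number of strata | Optimal honest length |
|---|---|
| $K\le n^{4/7}$ | $n^{-1/2}$ |
| $n^{4/7}\le K\le n$ | $K^{7/8}/n$ |
| $n\le K\le n^{7/6}$ | $K^{3/4}/n^{7/8}$ |
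| $K\ge n^{7/6}$ | $1$ |

The theorem has three practical consequences.

1. Under a common odds ratio, honest intervals can be polynomially shorter than their worst-case length. They can shrink even when the average stratum size tends to zero.
2. When $K\gg n^{4/7}$, no homogeneity test can be combined with the Mantel–Haenszel interval so as to be honest and keep root-$n$ expected length under a common odds ratio. At $K=n$ the best possible length is $n^{-1/8}$.
3. Heterogeneity with $\sigma^2\lesssim\zeta$ costs nothing in order. Above that level the last term grows like $\sqrt\sigma$, up to the displayed logarithm.

**Remark 3.1.** Suppose $\rho$ is known only to lie in a range. Since $\psi$ is affine in $\rho$, the convex hull of the level $1-\alpha/2$ intervals at the two endpoints covers the identified set with probability at least $1-\alpha$. When both intervals cover, the excess length is at most the sum of their lengths.

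### 3.2 Additional controls

Classical calculations find little gain beyond a few controls per case (Ury, 1975). This changes for honest inference with sparse strata.

**Theorem 3.2.** Let $N\ge n$ and $S=\sigma^2+\zeta$, and define
$$\mathcal R=\frac1{\sqrt n}+\min\left\{\frac\kappa n,\ \Big(\frac{\kappa S}{n}\Big)^{1/2}+\Big(\frac KN\Big)^{3/4}S^{1/4}\right\}.$$
For every $\eta\in(0,1)$ there is $c_\eta>0$ such that $c_\eta n^{-\eta}\mathcal R\le\mathcal L\le C\mathcal R$. The upper bound is attained without knowledge of $\sigma$.

For $\sigma=0$ and $K\le n$,
$$\mathcal R\asymp \frac1{\sqrt n}+\frac{K^{3/4}}n+\frac{K^{7/8}}{nR^{3/4}}.$$
Controls therefore give polynomial gains until there are $K^{1/6}$ of them per case. The threshold for shrinking intervals is exact.

**Corollary 3.1.** As $n\to\infty$, $\mathcal L(n,N,K,0)\to0$ if and only if $K=o(\min\{n^2,\ N^{5/6}n^{1/3}\})$.

The upper bounds are proved in Section 6 and the lower bounds in Appendix 8.2–8.5.

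## 4 On collapsibility

The geometric odds ratio equals the common odds ratio whenever there is one. We now show that a weak form of this property decides which summaries can exploit homogeneity.

Let $M=\sum_kw_k\delta_{u_k}$ be the distribution of the stratum table, and call $\int u\,dM$ the *crude table*. Let $\mathcal M_\epsilon$ be the weakly compact set of distributions on tables with entries at least $\epsilon$ that satisfy $\int u_{\cdot1}\,dM=1/2$. A *summary* is a real function $\Psi$ on $\bigcup_{\epsilon>0}\mathcal M_\epsilon$ that is weakly continuous on each $\mathcal M_\epsilon$. Call $M$ *homogeneous* if $\theta$ is constant on its support.

**Definition 4.1 (Weak collapsibility).** A summary is *weakly collapsible* if, for homogeneous $M$, its value is determined by the common odds ratio and the crude table.

**Theorem 4.1.** Let $N=n\to\infty$, and let $\Psi$ be a summary.

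(a) If $\Psi$ is weakly collapsible and $K=o(n^{7/6})$, there are honest intervals for $\Psi$ whose expected length tends to zero uniformly over $\mathcal P_K(0)$.

(b) If $\Psi$ is not weakly collapsible, then for all sufficiently small $\epsilon$ no such intervals exist when $\liminf K/(n\log n)>0$. This holds even if coverage is required only on $\mathcal P_K(0)$.

The proof is in Appendix 8.6.

**Example.** The population odds ratio falls under (b). Describe a stratum by its population propensity $\pi$ and unexposed risk $\nu$. Give it exposed risk $\varphi(\nu)=2\nu/(1+\nu)$, so that its odds ratio is 2. The functions
$$1,\quad \pi,\quad \pi\varphi(\nu),\quad (1-\pi)\nu,\quad \nu,\quad \varphi(\nu)$$
are linearly independent on $(0,1)^2$. Hence some finitely supported signed measure annihilates the first five but not the last. Add a small multiple of it to a finitely supported population that charges all its atoms and has outcome rate $\rho$. The crude table and the standardized unexposed risk are unchanged, but the standardized exposed risk moves. The same example covers the population risk ratio and risk difference.

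## 5 Estimation

We need an estimator whose bias in each stratum vanishes when that stratum's log odds ratio equals a working value $s\in[-B,B]$.

### 5.1 Preliminaries

We use independent $\mathrm{Poisson}(n/2)$ numbers of cases and controls. If too few observations are available, we report $[-B,B]$. This preserves coverage and adds $O(e^{-cn})$ to the expected length. We may therefore assume that the strata are independent and that stratum $k$ has $m_k\sim\mathrm{Poisson}(t_k)$ observations, where $t_k=nw_k$. In random order, their cells $Z_1,Z_2,\dots$ are independent draws from $u_k$.

For a continuously differentiable random function $G$ on $[-B,B]$, let
$$\|G\|_*^2=\mathbb E\sup_s|G(s)-\mathbb EG(s)|^2 .$$
The fundamental theorem of calculus and Minkowski's inequality give
$$\|G\|_*\le \operatorname{sd}G(0)+\int_{-B}^B\operatorname{sd}G'(s)\,ds. \tag{1}$$

The next lemma supplies weights that correct for strata with too few observations. It is proved in Appendix 8.1.

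**Lemma 5.1.** For integers $j,L\ge1$ there is a function $c_{j,L}$ on the nonnegative integers such that
$$c_{j,L}(m)=1\ \text{ for }m<j,\qquad |c_{j,L}(m)|\le j\,10^Le^{-m/(L+j)} .$$
If $m\sim\mathrm{Poisson}(t)$, then $\mathbb E\,c_{j,L}(m)=1-g_{j,L}(t)^j$, where
$$\frac{Lt}{3j^2+Lt}\le g_{j,L}(t)\le\min(1,Lt).$$

### 5.2 Estimation of $\psi$

Put $q=e^s/(1+e^s)$. Within a stratum with table $u$, define
$$D_l^+=(1-q)\,\mathbb I\{Z_{2l-1}=11,\ Z_{2l}=00\},\qquad D_l^-=q\,\mathbb I\{Z_{2l-1}=10,\ Z_{2l}=01\}.$$
Their means $\bar D^\pm$ lie in $[1-r,1]$ for a constant $r\in(0,1)$, and $\log(\bar D^+/\bar D^-)=\theta(u)-s$. In particular,
$$|\bar D^+-\bar D^-|\asymp|\theta(u)-s|.$$

Identify a cell with the table that puts all its mass there. For $i\ge1$, define the kernel
$$h_i=\frac{\ell(Z_{2i+1})}{i}\Big\{\prod_{l\le i}(1-D_l^-)-\prod_{l\le i}(1-D_l^+)\Big\}.$$
Its mean is $F_i=\ell(u)\{(1-\bar D^-)^i-(1-\bar D^+)^i\}/i$. The logarithmic series and the mean value theorem give
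$$\sum_{i\ge1}F_i=\ell(u)\{\theta(u)-s\},\qquad |F_i|\lesssim r^i|\theta(u)-s|. \tag{2}$$
Each factor in the products lies in $[0,1]$, and $|\partial_sD_l^\pm|\le1-D_l^\pm$. Therefore
$$\mathbb Eh_i^2+\mathbb E(\partial_sh_i)^2\lesssim r^i. \tag{3}$$

Let $U_{ik}(s)$ be the U-statistic with kernel $h_i$ in stratum $k$, set to zero if $m_k\le2i$. Define
$$T^\circ(s)=\sum_{k,i}m_kU_{ik}(s),\qquad T_L(s)=\sum_{k,i}m_k\{1-c_{2i,L}(m_k-1)\}\,U_{ik}(s),$$
where empty strata contribute zero. Our estimator of $\psi$ is $s+T_L(s)/n$.

**Lemma 5.2.** For every law in $\mathcal P_K$, every $L\ge1$ and every $|s|\le B$,
$$|\mathbb ET_L(s)-n(\psi-s)|\lesssim\sum_k\min(t_k,1/L)\,|\theta_k-s|. \tag{4}$$
Moreover, $\|T^\circ\|_*\lesssim\sqrt n$ and $\|T_L-T^\circ\|_*\lesssim20^L\sqrt\kappa$.

*Proof.* A Poisson count satisfies $\mathbb E[mf(m-1)]=t\,\mathbb Ef(m)$. The weight on $U_{ik}$ vanishes when $m_k\le2i$, so the $(k,i)$ term of $T_L$ has mean $t_kg_{2i,L}(t_k)^{2i}F_i$. By Lemma 5.1,
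$$0\le t\{1-g_{j,L}(t)^j\}\le3j^3\min(t,1/L).$$
Summing, and using (2) and $\sum_kt_k\ell(u_k)=n$, gives (4).

Given $m\ge j:=2i+1$ observations, the U-statistic has variance at most $(j/m)\mathbb Eh_i^2$ (Hoeffding, 1948). The function $m\,\mathbb I\{m\ge j\}$ is $j$-Lipschitz, so its Poisson variance is at most $j^2t$. With (3), this gives
$$\operatorname{var}(m_kU_{ik})\lesssim i^2r^it_k.$$
Lemma 5.1 gives $\sup_{m\ge1} m|c_{2i,L}(m-1)|\lesssim i^220^L$. Hence the $(k,i)$ term of $T_L-T^\circ$ has second moment at most $Ci^4r^i400^L\min(1,t_k)$.

Add variances over $k$, using $\sum_k\min(1,t_k)\le\kappa$, and then add standard deviations over $i$. By (3), the same bounds hold for the derivatives in $s$. Now apply (1). ∎

## 6 Inference

### 6.1 The interval for Theorem 3.1

We bound the right side of (4) from the data. Let
$$\hat V_L(s)=\sum_{k:\,m_k\ge4}\{1-c_{4,L}(m_k)\}\,(D_1^+-D_1^-)(D_2^+-D_2^-),$$
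where each term uses the observations in stratum $k$. By Lemma 5.1 and (1),
$$V_L(s):=\mathbb E\hat V_L(s)\asymp\sum_k\min(1,Lt_k)^4(\theta_k-s)^2,\qquad \|\hat V_L\|_*\lesssim10^L\sqrt\kappa .$$
Hölder's inequality and $|\theta_k-s|\le2B$ show that the right side of (4) is at most
$$CL^{-1}K^{3/4}V_L(s)^{1/4}. \tag{5}$$

Define
$$I_{L,s}=s+\frac{T_L(s)}n\ \pm\ \frac{C_0}n\left[\sqrt n+\frac{K^{3/4}}L\Big(|\hat V_L(s)|+80^{4L}\sqrt\kappa\Big)^{1/4}\right].$$
Our interval $I$ is the intersection of $[-B,B]$ with all $I_{L,s}$, over $L\ge1$ and $|s|\le B$.

**Proposition 6.1.** For a large enough constant $C_0$, the interval $I$ is honest and attains the upper bound in Theorem 3.1.

*Proof.* By Chebyshev's inequality and a union bound over $L$, the following hold with probability at least $1-\alpha$, simultaneously for all $s$ and $L$:

- $T^\circ(s)$ is within $C\sqrt n$ of its mean;
- $T_L(s)-T^\circ(s)$ and $\hat V_L(s)$ are within $C40^L\sqrt\kappa$ of their means.

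Also $40^L\sqrt\kappa\le L^{-1}K^{3/4}(80^{4L}\sqrt\kappa)^{1/4}$. By (4) and (5), every $I_{L,s}$ then contains $\psi$.

For the length, we may use any $L$ together with the true value $s=\psi$. On $\mathcal P_K(\sigma)$ we have $|\psi-\mathbb E_Q\theta_X|\le2\sigma$, so $\sum_kw_k(\theta_k-\psi)^2\le5\sigma^2$. It follows that $V_L(\psi)\lesssim\min(K,Ln\sigma^2)$. Jensen's inequality gives
$$\mathbb E|I|\lesssim\frac1{\sqrt n}+\frac{K^{3/4}}{nL}\Big\{\min(K,Ln\sigma^2)+80^{4L}\sqrt\kappa\Big\}^{1/4}.$$

Let $c=1/(8\log80)$. Taking $L=\lceil c\log(eK)\rceil$ bounds the second term by $CK/(n\log(eK))$. Alternatively, put $x=\sigma^2/\zeta=n\sigma^2/\sqrt\kappa$ and take $L=\lceil c\log(e+x)\rceil$. Then
$$80^{4L}\lesssim\sqrt{e+x}\lesssim1+\frac{x}{\log^3(e+x)},$$
which gives the third term of the minimum in Theorem 3.1. Finally, $|I|\le2B$. ∎

### 6.2 The interval for Theorem 3.2

We keep the statistic $T_1$ and use the additional controls only to bound its bias. For this purpose take $\mathrm{Poisson}(n/2)$ cases and $\mathrm{Poisson}(N/2)$ controls, with the same convention as before if too few are available. They may overlap with the observations used in $T_1$.

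Let $m_k'$ and $M_k$ be the case and control counts in stratum $k$. Their means are of order $t_k$ and $Rt_k$. If $A_l$ and $A_l'$ are the exposures of the $l$th case and $l$th control in the stratum, put
$$E_l=(1-q)A_l(1-A_l')-q(1-A_l)A_l'.$$
Then $|\mathbb EE_l|\asymp|\theta_k-s|$. Define
$$\hat W(s)=\sum_{k:\,m_k'\ge2,\ M_k\ge2}\Big(1+\frac R{M_k}\Big)E_1E_2 .$$

Write $x_k=\min(1,t_k)$ and $y_k=\min(1,Rt_k)$, and ignore strata of weight zero. We have $\Pr(m_k'\ge2)\asymp x_k^2$, and for $b=1,2$,
$$\mathbb E\big[(1+R/M_k)^b\,;\,M_k\ge2\big]\asymp y_k^2(y_k/x_k)^b .$$
Indeed, the left side is of order $R^b(Rt_k)^2$ when $Rt_k\le1$, and of order $(1+1/t_k)^b$ otherwise. Consequently, using (1),
$$W(s):=\mathbb E\hat W(s)\asymp\sum_kx_ky_k^3(\theta_k-s)^2,\qquad \|\hat W\|_*^2\lesssim\sum_ky_k^4\le\min(K,N).$$

Apply the Cauchy–Schwarz inequality to the strata with $y_k=1$. Apply Hölder's inequality to the others, where $x_k=y_k/R$. This gives
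$$\sum_kx_k|\theta_k-s|\lesssim\Phi(W(s)),\qquad \Phi(W):=\min\big\{\kappa,\ \sqrt{\kappa W}+(K/R)^{3/4}W^{1/4}\big\}.$$
By Lemma 5.2 and Chebyshev's inequality, the intersection over $s$ of the intervals
$$s+\frac{T_1(s)}n\ \pm\ \frac{C_0}n\Big[\sqrt n+\Phi\big(|\hat W(s)|+n\zeta\big)\Big]$$
is honest for large $C_0$. On $\mathcal P_K(\sigma)$ we have $\mathbb E|\hat W(\psi)|\lesssim nS$. Since $\Phi$ is increasing and concave, the expected length is at most $C\mathcal R$. ∎

## 7 Conclusion

A common odds ratio need not be assumed in order to be useful. For the geometric odds ratio, the data can certify enough homogeneity to support root-$n$ intervals with up to $n^{4/7}$ strata, and shrinking intervals with $o(n^{7/6})$ strata. Neither range can be enlarged in a balanced design. Summaries that are not weakly collapsible cannot be learned once the number of strata reaches order $n\log n$.

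Our constants are not tuned for practice, and the intervals require known values of $K$ and $\epsilon$. For unbalanced designs, the upper and lower bounds may differ by a factor $n^{o(1)}$.

## 8 Appendix

### 8.1 Proof of Lemma 5.1

Let $d=\lceil L/j\rceil$, and let $\mathsf U_{d-1}$ be the Chebyshev polynomial of the second kind. Set
$$f(x)=\frac{x\,\mathsf U_{d-1}(\sqrt x)^2}{d^2}=\sum_{l=1}^df_lx^l .$$
Then $f(1)=1$, and the three-term recurrence gives $\sum_l|f_l|\le9^{d-1}$.

For $\phi\in(0,\pi/2)$ and $z=d\tan\phi$,
$$0\le f(\cos^2\phi)=\frac{\sin^2(d\phi)}{z^2}\le\frac1{1+z^2/3}. \tag{6}$$
For $z\le\pi/2$ this follows from $d\phi\le z$ and $\sin^{-2}z\ge z^{-2}+1/3$. For $z>\pi/2$ it follows from $z^2\ge1+z^2/3$. Since $0\le f\le1$ on $[0,1]$, Markov's polynomial inequality gives $|f'|\le d^2$ there.

Put $p(m)=\sum_lf_l(1-l/d)^m$, with $0^0=1$. Then
$$p(0)=1,\qquad |p(m)|\le9^{d-1}(1-1/d)^m,\qquad |1-p(m)|\le10^{d-1}.$$
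For $d=1$ the last bound holds because $p(m)=\mathbb I\{m=0\}$.

Throw $m$ balls independently and uniformly into $j$ boxes, obtaining counts $m^{(1)},\dots,m^{(j)}$. Define
$$c_{j,L}(m)=1-\mathbb E\prod_{b=1}^j\{1-p(m^{(b)})\}.$$
If $m<j$, some box is empty, so $c_{j,L}(m)=1$. Telescoping the product gives
$$|c_{j,L}(m)|\le j\,10^{(d-1)j}\{1-1/(dj)\}^m\le j\,10^Le^{-m/(L+j)}.$$

If $m\sim\mathrm{Poisson}(t)$, the box counts are independent $\mathrm{Poisson}(t/j)$. Thus $\mathbb Ec_{j,L}(m)=1-g^j$ with $g=1-f(e^{-t/(dj)})$. When $\cos^2\phi=e^{-t/(dj)}$ we have $z^2\ge dt/j\ge Lt/j^2$, so (6) gives the lower bound on $g$. The derivative bound gives $g\le dt/j\le Lt$. ∎

### 8.2 Reduction to a single stratum

We use the standard two-prior argument. Let $\eta_0=(1-2\alpha)/6$. Suppose that priors $\Pi_0,\Pi_1$ and sets $J_0,J_1\subset\mathbb R$ at distance $d$ satisfy the following:

- With $\Pi_1$-probability at least $1-\eta_0$, the law is in $\mathcal P_K$ and the target is in $J_1$.
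- With $\Pi_0$-probability at least $1-\eta_0$, the law is in $\mathcal P_K(\sigma)$ and the target is in $J_0$.
- The two marginal laws of the data are within $\eta_0$ in total variation.

An honest interval meets $J_1$ with probability at least $1-\alpha-\eta_0$ under $\Pi_1$, and hence at least $1-\alpha-2\eta_0$ under $\Pi_0$. So under $\Pi_0$, with probability at least $1-2\alpha-3\eta_0$, the law is in $\mathcal P_K(\sigma)$ and the interval meets both sets. Therefore
$$\mathcal L\ge(1/2-\alpha)\,d. \tag{7}$$

Take a single stratum with control exposure probability $1/2$, and case exposure probability $1/2$ or $1/2+c/\sqrt n$. Then (7) gives $\mathcal L\gtrsim n^{-1/2}$. This already implies all our lower bounds on $\mathcal L$ when $K=1$ or $n$ is bounded. We now assume that $K\ge2$ and $n$ is large.

Let $v^\circ=(\frac12,\frac12,\frac12,\frac12)$. Let $\mathcal V\subset(0,1)^4$ be a small neighborhood of $v^\circ$ in $\{v:v_{\cdot0}=1\}$, with size depending on $\epsilon$. Define $\theta(v)$ by the same formula as before, and set
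$$H(v)=(\rho\,v_{\cdot1}+1-\rho)\,\theta(v).$$

**Lemma 8.1.** Let $\nu_0,\nu_1$ be distributions of $(t,v)\in[0,\infty)\times\mathcal V$ that give the same mean to $tv_{\cdot y}$ for $y=0,1$. Let $f_h$ be the law of four counts that, given $(t,v)\sim\nu_h$, are independent Poisson with means $tv_{a0}$ and $tv_{a1}/R$ for $a=0,1$. There is $c_0>0$ such that, if
$$K\!\int t\,d\nu_h\le c_0N,\qquad K\!\int t^2d\nu_h\le\frac{N^2}n\qquad(h=0,1),$$
$$K\!\int t\,\theta^2d\nu_0\le c_0N\sigma^2,\qquad K\chi^2(f_1\|f_0)\le c_0,$$
then
$$\mathcal L\gtrsim\Delta:=\frac KN\Big|\int tH\,d(\nu_1-\nu_0)\Big| .$$

*Proof.* For $k<K$, draw $(t_k,v_k)$ independently from $\nu_h$ and give the four cells masses $t_kv_{k,ay}$. Give stratum $K$ the masses
$$\tfrac12\Big\{4N-(K-1)\int tv_{\cdot y}\,d\nu_h\Big\},\qquad a,y\in\{0,1\}.$$
These do not depend on $h$, and they have log odds ratio zero. Let $\Lambda_y$ be the total mass with outcome $y$. Dividing by $\Lambda_y$ defines the case and control distributions, and changes no odds ratio.

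For small $c_0$ we have $\Lambda_y\ge3N$ and $\mathbb E\Lambda_y=4N$. By Markov's inequality, $\Lambda_y/(4N)$ is near one with high probability, and then Assumption 2.1 holds. The heterogeneity is at most $\sum_kw_k\theta_k^2\lesssim N^{-1}\sum_{k<K}t_k\theta_k^2$. Under $\nu_0$ it is therefore at most $\sigma^2$ with high probability. The failure probabilities can be made as small as needed by reducing $c_0$.

The target is
$$\psi=\frac\rho{\Lambda_1}\sum_{k<K}t_kv_{k,\cdot1}\theta_k+\frac{1-\rho}{\Lambda_0}\sum_{k<K}t_k\theta_k .$$
Both sums and both totals have standard deviation $O(N/\sqrt n)$. Hence $\psi$ is within $Cn^{-1/2}$ of $(K-1)\int tH\,d\nu_h/(4N)$ with probability at least $1-\eta_0/2$.

Consider independent Poisson counts whose means are the cell masses, divided by $R$ for cases. Except with probability $O(e^{-cn})$, they contain at least $N$ controls and $n$ cases, and random subsampling then produces the actual data. The two marginal laws of the counts have $\chi^2$ divergence at most $e^{c_0}-1$.

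Now (7) gives $\mathcal L\ge c\Delta-Cn^{-1/2}$. Combining this with $\mathcal L\gtrsim n^{-1/2}$ proves the lemma. ∎

### 8.3 Two signed measures

The first measure moves the target while leaving low-order moments of the table unchanged. The *case degree* of a monomial in $v$ is its degree in $(v_{01},v_{11})$.

**Lemma 8.2.** There is a finitely supported signed measure $\xi$ on $\mathcal V$, of total variation one, such that:

(i) $\xi$ annihilates all monomials of case degree at most one, and all monomials of total degree at most three;

(ii) the negative part of $\xi$ is supported on $\{\theta=0\}$;

(iii) $\int H\,d\xi\ne0$.

*Proof.* Use the coordinates
$$x=v_{10},\qquad p=v_{\cdot1},\qquad z=(1-x)v_{11}-xv_{01}.$$
Then $\theta$ has the sign of $z$. Restrict $x$ to four values near $1/2$, and $(p,z)$ to a small open box around $(1,0)$. On this set the monomials in (i) span a finite-dimensional space $\mathcal F$. Let $\mathcal N\subset\mathcal F$ consist of the functions that vanish on $\{z=0\}$.

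On $\{z=0\}$ we have $(v_{01},v_{11})=p(1-x,x)$. Components of different case degrees scale as different powers of $p$, so for a member of $\mathcal N$ they vanish there separately.

- The component of case degree zero is zero.
- The component of case degree one has the form $g(x)z$.
- Components of case degree two form a six-dimensional space. Restriction to $\{z=0\}$ maps it onto $p^2$ times the cubics in $x$, a space of dimension four. The kernel is therefore spanned by $zv_{01}$ and $zv_{11}$.
- The component of case degree three is a binary cubic form that vanishes on four lines, so it is zero.

Every member of $\mathcal N$ thus has the form $z\{g(x)+av_{01}+bv_{11}\}$. If it is nonnegative, the second factor must vanish at $z=0$. Varying $p$ and $x$ then forces $g=0$ and $a=b=0$. So $\mathcal N$ contains no nonzero nonnegative function. By separation, every linear functional on $\mathcal N$ is a finite nonnegative combination of point evaluations.

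The function $H$ is not a polynomial in $z$, so $H\notin\mathcal N$. Some finitely supported signed measure $\xi_1$ therefore annihilates $\mathcal N$ but not $H$. By the previous paragraph, we can add a finitely supported positive measure to $|\xi_1|$ to obtain a measure $\xi_2$ that annihilates $\mathcal N$. Both $\xi_2$ and $\xi_2+\xi_1$ are positive and annihilate $\mathcal N$. At least one of them, say $\xi_3$, does not annihilate $H$.

Since $\xi_3$ annihilates $\mathcal N$, it agrees on $\mathcal F$ with a finite linear combination of evaluations on $\{z=0\}$. Subtract this combination and normalize. Properties (i) and (ii) follow, and (iii) holds because $H=0$ on $\{z=0\}$. ∎

The second measure acts on stratum sizes and cancels the higher moments.

**Lemma 8.3.** Let $J\in\{2,4\}$ and $a\in(0,1)$. Let $L\ge2/a$ be an integer and $0<\tau<1/L$. There is a signed measure $\beta=\delta_\tau+\beta'$, with $\beta'$ supported on $[1/L,aL]$, such that
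$$\int t^j\,d\beta=0\quad(J\le j\le J+L),\qquad \int t^J\,d|\beta'|\le e^{\sqrt{8/a}}\,\tau^J .$$

*Proof.* Let $\mathsf T$ be the degree-$L$ Chebyshev polynomial rescaled to $[1/L,aL]$. Let $t_0,\dots,t_L$ be its extreme points and $l_0,\dots,l_L$ their Lagrange basis. Put
$$\beta'=-\sum_il_i(\tau)\,(\tau/t_i)^J\,\delta_{t_i}.$$
Lagrange interpolation gives the moment identities. The signs of $l_i(\tau)$ alternate, so
$$\sum_i|l_i(\tau)|=|\mathsf T(\tau)|\le\cosh\Big\{L\operatorname{arcosh}\Big(1+\frac4{aL^2}\Big)\Big\}\le e^{\sqrt{8/a}}.\qquad∎$$

### 8.4 Two lower bounds

The first bound comes from strata in which both cases and controls are scarce.

**Proposition 8.1.** With $L_*=\min\{\log(e+\sigma^2/\zeta),\ \log(eK)\}$,
$$\mathcal L\gtrsim\min\left\{1,\ \frac K{NL_*},\ \Big(\frac KN\Big)^{3/4}\Big(\zeta+\frac{\sigma^2}{L_*^3}\Big)^{1/4}\right\}.$$

*Proof.* Either take $L=0$ and $\beta=\delta_\tau$, or take $L\ge300$ and $\beta$ from Lemma 8.3 with $J=4$ and $a=1/150$. Put $b=c_1\min(1,N/K)$, and assume $\tau\le c\min\{1/(L+1),N/K\}$. We choose $c_1$ small first, and then $c$.

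*The priors.* The positive and negative parts of $\mu=\beta\otimes\xi$ have equal mass, which is at most $3/4$. Let $\Gamma$ be the law of $(t,v^\circ)$ with $t$ standard exponential. Set
$$\nu_1=\mu^++b\Gamma,\qquad \nu_0=\mu^-+b\Gamma,$$
and put the remaining probability at $(0,v^\circ)$.

The means of $tv$ agree, and $\int(t+t^2)\,d\nu_h\lesssim\tau+b$. This verifies the first two conditions of Lemma 8.1. We also have $\int t\,d|\beta'|\le C\tau^4L^3\le\tau/2$. By Lemma 8.2(ii), the part of $\mu^-$ at $t=\tau$ has $\theta=0$. Therefore
$$\Delta\asymp\frac{K\tau}N,\qquad \int t\,\theta^2\,d\nu_0\lesssim\tau^4L^3. \tag{8}$$

*The divergence.* Let $\lambda=\lambda(t,v)$ be the vector of four Poisson means. For a multi-index $x$, write $|x|$ for its total degree and $i(x)$ for its case degree. By Lemmas 8.2 and 8.3, $\int\lambda^xd\mu=0$ unless $i(x)\ge2$ and $|x|\ge L+4$. In that case
$$\Big|\int\lambda^x\,d\mu\Big|\lesssim R^{-i(x)}\tau^4\,\bar t^{\,|x|},\qquad \bar t=\max(1,L/150).$$

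Expanding the exponential in the Poisson probabilities, and keeping only the $\Gamma$ component of $f_0$, gives
$$f_1(x)-f_0(x)=\sum_y\frac{(-1)^{|y|}}{x!\,y!}\int\lambda^{x+y}d\mu,\qquad f_0(x)\ge\frac b3\,6^{-|x|}R^{-i(x)}.$$
Every nonzero term has $i(x+y)-i(x)/2\ge1$. Bounding an $\ell_2$ norm by an $\ell_1$ norm, and using $8\sqrt6<20$, we obtain
$$\sqrt{\chi^2(f_1\|f_0)}\lesssim\frac{\tau^4}{R\sqrt b}\sum_{j\ge L}\frac{(20\bar t)^j}{j!}\le\frac{\tau^4}{R\sqrt b}\,e^{-2L+20e^2\bar t}\lesssim\frac{\tau^4e^{-L}}{R\sqrt b}.$$
Since $N\zeta=R\sqrt{\min(K,N)}$, this says that
$$K\chi^2(f_1\|f_0)\lesssim\Big(\frac{K\tau^4e^{-L}}{N\zeta}\Big)^2. \tag{9}$$

*The parameters.* First take $L=0$ and
$$\tau=c\min\{1,\ N/K,\ (N\zeta/K)^{1/4}\}.$$
By (8) and (9), Lemma 8.1 applies and gives
$$\mathcal L\gtrsim\min\{1,\ K/N,\ (K/N)^{3/4}\zeta^{1/4}\}.$$

If $\sigma>0$, also take $L=300+\lceil L_*\rceil$ and
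$$\tau=c\min\big\{1/(L+1),\ N/K,\ (N\sigma^2/(KL^3))^{1/4}\big\}.$$
Since $N\zeta\ge1$, we have $K\tau^4/(N\zeta)\le c^4\min(\sigma^2/\zeta,K)\le c^4e^L$. Lemma 8.1 applies again and gives
$$\mathcal L\gtrsim\min\{1,\ K/(NL_*),\ (K/N)^{3/4}(\sigma^2/L_*^3)^{1/4}\}.$$
The larger of the two bounds proves the proposition. ∎

The second bound holds however many controls there are.

**Proposition 8.2.** Let $\eta\in(0,1)$ and $\kappa_\eta=\min(n,K^{1-\eta})$. With a constant that also depends on $\eta$,
$$\mathcal L\gtrsim\min\left\{\frac{\kappa_\eta}n,\ \Big(\frac{\kappa_\eta}n\Big)^{1/2}\Big(\sigma^2+\frac{\sqrt K}n\Big)^{1/2}\right\}.$$

*Proof.* Let $j=\lceil1/\eta\rceil$. Since Vandermonde matrices are invertible, there is a signed measure $\omega$ of total variation one, on $j+1$ points near 1, with
$$\int d\omega>0,\qquad \int p^i\,d\omega=0\quad(1\le i\le j).$$
Draw $p$ from $|\omega|$, and let $\varsigma=\pm1$ be the sign of $\omega$ at $p$. Put $\tau=c\kappa_\eta/K$. For small $|\delta|$, let $\nu^\delta$ be the law of $(t,v)$ given by
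$$t=R\tau,\qquad v_{00}=v_{10}=\tfrac12,\qquad (v_{01},v_{11})=p\big(\tfrac12-\delta\varsigma,\ \tfrac12+\delta\varsigma\big).$$
The margins $tv_{\cdot y}$ do not depend on $\delta$, and the first two conditions of Lemma 8.1 hold. Moreover,
$$\int tH\,d\nu^\delta=R\tau(1-\rho)\operatorname{logit}(\tfrac12+\delta)\int d\omega .$$
Comparing $\nu^\delta$ with either $\nu^0$ or $\nu^{-\delta}$, for $\delta>0$, therefore gives $\Delta\asymp\delta\kappa_\eta/n$.

The control counts are independent of the case counts, and their law does not depend on $\delta$. The case counts $x=(x_0,x_1)$, with $i=|x|$, have probability
$$f^\delta(x)=\frac1{x!}\,\mathbb E\big[e^{-\tau p}(\tau p/2)^i(1-2\delta\varsigma)^{x_0}(1+2\delta\varsigma)^{x_1}\big]\gtrsim\frac{(\tau/8)^i}{x!}.$$
Write the product of the last two factors as $a_x+\varsigma b_x$, where $a_x$ is even in $\delta$ and $b_x$ is odd. Then $a_x=1$ for $i\le1$, $b_0=0$, $|a_x-1|\le4\delta^22^i$ and $|b_x|\le2^i$. For $i\ge1$, the moment conditions give
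$$\Big|\int e^{-\tau p}(\tau p)^i\,d\omega\Big|\lesssim(2\tau)^{\max(i,j+1)}.$$
Summing over $x$ yields
$$\chi^2(f^\delta\|f^0)\lesssim\delta^4\tau^2+\tau^{j+1},\qquad \chi^2(f^\delta\|f^{-\delta})\lesssim\tau^{j+1}.$$
Here $K\tau^{j+1}\le c^{j+1}$.

Apply Lemma 8.1 twice with $\nu_1=\nu^\delta$. First take $\nu_0=\nu^0$, which is homogeneous, and $\delta=c\min\{1,(K\tau^2)^{-1/4}\}$. Then take $\nu_0=\nu^{-\delta}$ and $\delta=c\min\{1,\sigma\sqrt{n/\kappa_\eta}\}$. The second choice meets the heterogeneity condition because
$$\frac KN\int t\,\theta^2d\nu^{-\delta}\lesssim\frac{\delta^2\kappa_\eta}n.$$
The two resulting bounds prove the claim. ∎

### 8.5 Completion of the proofs in Section 3

*Theorem 3.1.* Take $N=n$ in Proposition 8.1, and note that $L_*$ is at most each of the two logarithms in the theorem. Combine this with $\mathcal L\gtrsim n^{-1/2}$ and Proposition 6.1. ∎

*Theorem 3.2.* The upper bound is in Section 6.2. Since $\kappa_\eta\ge n^{-\eta}\kappa$, Proposition 8.2 gives
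$$\mathcal L\ge c_\eta n^{-\eta}\min\{\kappa/n,\ (\kappa S/n)^{1/2}\}.$$
If $K/N\le\min(1,S)$, then $(K/N)^{3/4}S^{1/4}\le(\kappa S/n)^{1/2}$, and this bound suffices. Otherwise, Proposition 8.1 and $L_*\lesssim\log(en)$ give in addition
$$\mathcal L\gtrsim\frac{\min\{1,\ (K/N)^{3/4}S^{1/4}\}}{\log(en)}.$$
Together with $\mathcal L\gtrsim n^{-1/2}$, these prove the lower bound. ∎

*Corollary 3.1.* The stated condition implies $\zeta\to0$ and $(K/N)^3\zeta\to0$, so $\mathcal R\to0$. If it fails, one of two cases holds along a subsequence.

- If $K\gtrsim n^2$, Proposition 8.2 with $\eta=1/2$ bounds $\mathcal L$ away from zero.
- If $N^{5/6}n^{1/3}\lesssim K\le n^2$, then $K\gtrsim N$ and $(K/N)^3\zeta\gtrsim1$. Proposition 8.1, with $L_*=1$, bounds $\mathcal L$ away from zero. ∎

### 8.6 Proof of Theorem 4.1

**Part (a).** In the Poisson experiment of Section 5, let $U_k(s)$ be the U-statistic in stratum $k$ with kernel $(D_1^+-D_1^-)(D_2^+-D_2^-)$, set to zero if $m_k<4$. Put $\hat G(s)=\sum_km_kU_k(s)$. The variance argument of Lemma 5.2 gives $\|\hat G\|_*\lesssim\sqrt n$. The mean satisfies
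$$G(s):=\mathbb E\hat G(s)\asymp\sum_k\min(t_k,t_k^4)(\theta_k-s)^2 .$$
Apply the Cauchy–Schwarz inequality where $t_k\ge1$ and Hölder's inequality elsewhere. For every law in $\mathcal P_K$, this gives
$$\int|\theta-s|\,dM\lesssim\sqrt{G(s)/n}+K^{3/4}G(s)^{1/4}/n. \tag{10}$$

Retain the laws in $\mathcal P_K$ whose function $G$ is uniformly within $C\sqrt n$ of $\hat G$, and whose crude table is within $C/\sqrt n$ of the empirical one. Report the smallest closed interval containing their values of $\Psi$. For large $C$ this interval is honest.

Suppose the true distribution $M$ is homogeneous, with log odds ratio $s$. Then $\hat G(s)=O_p(\sqrt n)$. By (10), all retained distributions $M'$ satisfy
$$\int|\theta-s|\,dM'=O_p(n^{-1/4}+K^{3/4}n^{-7/8})=o_p(1).$$
Their crude tables are within $o_p(1)$ of the true one. Both statements are uniform over $M'$ and over $\mathcal P_K(0)$.

Any weak limit of pairs $(M,M')$ along which these two discrepancies vanish consists of two homogeneous distributions with the same odds ratio and crude table. They have the same value of $\Psi$. By compactness and continuity, the length tends to zero in probability, uniformly over $\mathcal P_K(0)$. Since $\Psi$ is bounded on $\mathcal M_\epsilon$, so does the expected length.

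**Part (b).** Choose homogeneous $M_0,M_1$ with the same odds ratio and crude table, and with $\Psi(M_0)\ne\Psi(M_1)$. Let $\epsilon$ be strictly smaller than every table entry on their supports. Write $M_x=xM_1+(1-x)M_0$. Constants below may depend on these choices. By leaving strata empty, we may assume $K\asymp n\log n$.

Take $\beta$ from Lemma 8.3 with $J=2$, $L=\lceil\log n\rceil$ and $\tau=cn/K$. We choose $a$ small first, and then $c$. Let $\mathsf E$ be the standard exponential law. Define distributions of $(t,u)$ by
$$\nu_h=\tfrac12\big(\beta^+\otimes M_h+\beta^-\otimes M_{1-h}\big)+b\,\mathsf E\otimes M_x,\qquad h=0,1,$$
with the remaining mass at $t=0$. Choose $b\asymp n/K$ so that $K\int t\,d\nu_h=8n$.

Draw $K$ independent strata with cell masses $tu$, and normalize cases and controls separately. Since $K\int t^2d\nu_h\lesssim n$, both totals are $4n+O_p(\sqrt n)$. Normalization therefore moves the tables by $o_p(1)$ uniformly, and it preserves their common odds ratio. The resulting law is in $\mathcal P_K(0)$ with probability tending to one.

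Put $a^\pm=K\int t\,d\beta^\pm/(16n)$. For small $c$ we have $\int t\,d|\beta'|\le\tau/2$, so
$$a^++a^-\le c,\qquad d:=a^+-a^-\ge c/32.$$
By Chebyshev's inequality for continuous test functions, the random distribution $M$ is within $o_p(1)$ of $M_{x_h}$ in a metric for weak convergence, where
$$x_0=a^-+(1-a^+-a^-)x,\qquad x_1=x_0+d .$$
As $x$ varies over $[0,1]$, $x_0$ ranges over $[a^-,1-a^+]$. Move from $a^-$ toward $1-a^-$ in steps of size $d$. If $c$ is small, continuity of $x\mapsto\Psi(M_x)$ shows that some step changes $\Psi$ by at least $d\,|\Psi(M_1)-\Psi(M_0)|/2$. Choose $x$ to realize that step. The two target values are then separated by a fixed positive amount.

Finally, $\nu_1-\nu_0=\frac12\beta\otimes(M_1-M_0)$ annihilates every monomial in $tu$ of degree at most $L+2$. Degrees zero and one vanish because $M_0$ and $M_1$ have the same mass and crude table, and the others vanish by Lemma 8.3. For Poisson counts with means $tu$, the exponential component gives $f_0(y)\ge(b/2)(\epsilon/2)^{|y|}$. The expansion used in Proposition 8.1 yields
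$$\sqrt{\chi^2(f_1\|f_0)}\lesssim b^{-1/2}\sum_{j\ge L}\frac{(8aL\sqrt{2/\epsilon})^j}{j!}\lesssim b^{-1/2}e^{-L}$$
for small $a$. Hence $K\chi^2(f_1\|f_0)\lesssim K^2/n^3\to0$.

With probability tending to one, the Poisson counts contain $n$ cases and $n$ controls. The argument leading to (7) now bounds the expected length away from zero. It uses coverage only at homogeneous laws. ∎

## References

Breslow, N. (1981). Odds ratio estimators when the data are sparse. *Biometrika* 68.

Breslow, N. and Day, N. (1980). *Statistical Methods in Cancer Research*, Volume I. IARC.

Cai, T. and Low, M. (2004). An adaptation theory for nonparametric confidence intervals. *Annals of Statistics* 32.

Canonne, C., Diakonikolas, I., Kane, D. and Stewart, A. (2018). Testing conditional independence of discrete distributions. arXiv:1711.11560.

Canonne, C., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. arXiv:2106.13414.

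Coston, A. and Kennedy, E. (2022). The role of the geometric mean in case-control studies. arXiv:2207.09016.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Jun, S. J. and Lee, S. (2020). Causal inference under outcome-based sampling with monotonicity assumptions. arXiv:2004.08318.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Liu, L., Mukherjee, R. and Robins, J. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statistical Science* 35.

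Low, M. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.

Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *Journal of the National Cancer Institute* 22.

Robins, J., Breslow, N. and Greenland, S. (1986). Estimators of the Mantel–Haenszel variance consistent in both sparse data and large-strata limiting models. *Biometrics* 42.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Annals of Statistics* 34.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Ury, H. (1975). Efficiency of case-control studies with multiple controls per case: continuous or dichotomous data. *Biometrics* 31.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

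Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
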